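# Convergence of the iterates of inexact interior-point methods for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harju Johansson and Hansson proved, under a rank assumption, that the limit points of their inexact interior-point method, if there are any, satisfy the Karush-Kuhn-Tucker (KKT) conditions. Here a regularized short-step method, which solves one linear system inexactly per iteration, is shown to produce bounded approximate solutions for every semidefinite program that has an optimal solution. If the scaled residual tolerance tends to zero, the whole sequence converges to an optimal solution of maximal rank, R-linearly if the tolerance decreases geometrically. No rank condition, strict feasibility or strict complementarity is needed, and there may be a duality gap. The conditions on the tolerance and on the regularization are sharp for this method. If a KKT point exists, one choice of parameters gives an $O(\sqrt N\log(1/\epsilon))$ iteration bound for matrices of order $N$. The same technique proves convergence of the iterates of the inexact Nesterov-Todd method on strictly feasible problems of full rank. That result requires a start near the central path, a constant centering parameter close to one, and small, vanishing scaled residuals.

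**Keywords:** Semidefinite programming; Interior-point methods; Inexact search directions; Convergence of iterates; Singularity degree

## 1 Introduction and motivation

This work concerns the sequence of iterates that an interior-point method generates for a semidefinite programming (SDP) problem when the search directions are inexact. In system analysis the optimizer itself is of interest, since it defines for example a Lyapunov function, see Boyd et al. (1994).

Harju Johansson and Hansson (2010) compute the search directions with an iterative solver, which is stopped when the residual is a fixed multiple of the duality measure. Their Theorem A.3 assumes a constraint operator of full rank. It states that the method either terminates at a KKT point or has only KKT points as limit points. It gives no rate, and it does not assert that a limit point exists or is unique. Section 5 shows that there may be none, even when a KKT point exists. Moreover, an SDP can have an optimal solution without having a KKT point.

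Inexact infeasible methods for SDP are also analyzed in Bellavia and Pieraccini (2004) and in Zhou and Toh (2004). The latter obtain $O(N^2\log(1/\epsilon))$ iterations when a KKT point exists. Pougkakiotis and Gondzio (2022) prove polynomial complexity for a regularized method under strict feasibility and full rank. In Augustino et al. (2023) the factor $\sqrt N$ is reached by keeping the inexact directions feasible. These bounds concern residuals and duality gaps.

Convergence of the iterates is a separate question. For linear programming it is treated in Tapia et al. (1995). For SDP the central path converges, see Halická et al. (2002), and so do iterates that are forced into shrinking neighborhoods of it, as in Luo et al. (1998), where strict complementarity is assumed. Local rates without that assumption are studied in Mohammad-Nezhad et al. (2026). A neighborhood of fixed width does not contract to a point when the solution is not unique, so convergence of the path does not settle the question for such neighborhoods.

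For problems without KKT points, Tsuchiya et al. (2023) analyze two exact infeasible methods. Their modified objective values tend to some number between the primal and dual optimal values, unless one of the problems is strongly infeasible. Arbitrary problems are solved in Permenter et al. (2017), Lourenço et al. (2021) and Hauenstein et al. (2021), by facial reduction and a sequence of auxiliary problems.

Here one inexact Newton step is taken per iteration, with no restarts and no facial reduction. The main result, Theorem A.5, shows that the iterates converge to an optimal solution whenever there is one, provided that the scaled tolerance tends to zero and the regularization exponent is allowed to reach an explicit bound. Theorem A.6 gives the iteration bound for problems with a KKT point. Theorem A.7 treats the unregularized Nesterov-Todd equations on strictly feasible problems of full rank. We are not aware of published results of the type of Theorems A.5 and A.7. All three concern short-step methods, not the long-step algorithm of Harju Johansson and Hansson.

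Several ingredients are known. The homogeneous model goes back to Ye et al. (1994); see Luo et al. (2000) for conic problems. Quadratic regularization is used for SDP in Dehghani et al. (2012) and for the homogeneous model of linear programming in Anjos et al. (2020). That the ratio of the primal and dual perturbations decides the limiting value is shown in Tsuchiya et al. (2023). The Newton estimates follow Nesterov and Nemirovskii (1994), and the error bound is due to Sturm (2000). Semialgebraic geometry is applied to the central path in Halická et al. (2002) and Basu and Mohammad-Nezhad (2023). Here it is applied to the fixed points of the rescaled Newton map.

The symmetric $n\times n$ matrices are denoted $\mathbb S^n$, and $\mathbb S\subseteq\mathbb S^N$ is the subspace of matrices with a given block diagonal structure. The semidefinite cones are $\mathbb S^n_+$ and $\mathbb S_+$, and $\mathcal C^*$ is the dual of a cone $\mathcal C$. We use the trace inner product and its norm $\|\cdot\|$. For a positive definite operator $\mathcal D$ we write $\|h\|_{\mathcal D}^2=\langle h,\mathcal Dh\rangle$. Throughout, $n=N+1$ and $\beta=\sqrt{2n}$.

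## 2 Problem Definition

Let $\mathcal A:\mathbb R^m\to\mathbb S$ be any linear operator, $M_0\in\mathbb S$ and $c\in\mathbb R^m$. Matrix variables are included in $x$. The primal and dual problems are

$$\min\ c^Tx\quad\text{s.t.}\quad \mathcal A(x)+M_0=S,\quad S\succeq0,\tag{1}$$

$$\max\ -\langle M_0,Z\rangle\quad\text{s.t.}\quad\mathcal A^*(Z)=c,\quad Z\succeq0.\tag{2}$$

The set of KKT points, which may be empty, is

$$\mathcal S=\{(x,S,Z)\text{ feasible in (1) and (2)}\mid ZS=0\}.\tag{3}$$

Either problem may be selected as the one to be solved. The selected problem is written as

$$p=\inf\{\langle a,\xi\rangle\mid \xi\in\mathcal C_1,\ \mathcal G\xi+b\in\mathcal C_2^*\},\tag{4}$$

with multiplier $\zeta\in\mathcal C_2$, according to the following table. For (2) the sign of the objective is reversed.

| Problem | $\xi$ | $\zeta$ | $a$ | $b$ | $\mathcal G$ | $\mathcal C_1$ | $\mathcal C_2$ |
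|---|---|---|---|---|---|---|---|
| (1) | $x$ | $Z$ | $c$ | $M_0$ | $\mathcal A$ | $\mathbb R^m$ | $\mathbb S_+$ |
| (2) | $Z$ | $x$ | $M_0$ | $c$ | $-\mathcal A^*$ | $\mathbb S_+$ | $\mathbb R^m$ |

The *rank* of a solution is the rank of $S$ for (1) and of $Z$ for (2).

Let $\mathcal L\subseteq\mathbb S^n$ be the subspace $\{(\mathcal A(x)+\tau M_0)\oplus\tau\}$ for (1), and $\{Z\oplus\tau\mid Z\in\mathbb S,\ \mathcal A^*(Z)=\tau c\}$ for (2). Consider chains of faces

$$\mathcal F_0=\mathbb S^n_+,\qquad \mathcal F_i=\mathcal F_{i-1}\cap Y_i^\perp,\qquad Y_i\in\mathcal L^\perp\cap\mathcal F_{i-1}^*.$$

The *singularity degree* $d$ is the least length of a chain for which $\mathcal L$ meets the relative interior of $\mathcal F_d$. Such a chain always exists, see Drusvyatskiy and Wolkowicz (2017). Each step of a shortest chain lowers the maximal rank in the face, so $d\le n$. Strict feasibility means $d=0$. We put $\gamma=2^{-d}$.

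## 3 Inexact interior-point method

The method works with homogeneous variables $u=(x,Z,\tau)$ such that $X=Z\oplus\tau\succ0$. Define the barrier $F(u)=-\log\det X$ and the skew-symmetric operator

$$\mathcal Qu=\big(\tau c-\mathcal A^*(Z),\ \mathcal A(x)+\tau M_0,\ -c^Tx-\langle M_0,Z\rangle\big).\tag{5}$$

In the ordering $(\xi,\zeta,\tau)$ this reads $(\tau a-\mathcal G^*\zeta,\ \mathcal G\xi+\tau b,\ -\langle a,\xi\rangle-\langle b,\zeta\rangle)$.

Given weights $\rho,\omega>0$, let $\mathcal D$ multiply $\xi$ and $\tau$ by $\rho$, and $\zeta$ by $\omega$. The central points are defined by

$$\mathcal K(u):=(\mathcal Q+\mathcal D)u+\nabla F(u)=0.\tag{6}$$

With $\mathcal H(u)=\mathcal D+\nabla^2F(u)$, put $\|h\|_u=\|h\|_{\mathcal H(u)}$ and $\|f\|_u^*=\|f\|_{\mathcal H(u)^{-1}}$. Thus

$$\|h\|_u^2=\|h\|_{\mathcal D}^2+\|E(u,h)\|^2,\qquad E(u,h)=X^{-1/2}(h_Z\oplus h_\tau)X^{-1/2}.$$

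The neighborhood of the central point is

$$\Omega(\mathcal D)=\{u\mid X\succ0,\ \|\mathcal K(u)\|_u^*\le1/50\}.\tag{7}$$

The next lemma attaches slack variables to each of its points.

**Lemma 3.1:** *Let $u\in\Omega(\mathcal D)$, $h=\mathcal H(u)^{-1}\mathcal K(u)$, $y=u-h$ and $s=(0,S,\kappa)=-\nabla F(u)+\nabla^2F(u)h$. Then*

$$\mathcal Qu+\mathcal Dy=s,\tag{8}$$

$$\|u\|_{\mathcal D}\le\beta,\qquad\|y\|_{\mathcal D}\le\beta,\qquad \tfrac34X^{-1}\preceq S\oplus\kappa\preceq\tfrac54X^{-1}.\tag{9}$$

*Proof* Equation (8) restates $\mathcal K(u)=\mathcal H(u)h$. We have $\|h\|_u\le1/50$ and $\|u\|_u^2=\|u\|_{\mathcal D}^2+n$. Since $\mathcal Q$ is skew-symmetric,

$$\|u\|_{\mathcal D}^2-n=\langle\mathcal K(u),u\rangle\le(\|u\|_{\mathcal D}+\sqrt n)/50.$$

Hence $\|u\|_{\mathcal D}\le\sqrt n+1/50$ and $\|y\|_{\mathcal D}\le\sqrt n+2/50\le\beta$. Finally, $S\oplus\kappa=X^{-1/2}(I+E(u,h))X^{-1/2}$. $\square$

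The original variables, the duality measure and an estimate of $p$ are recovered as

$$(\hat x,\hat S,\hat Z)=(x,S,Z)/\tau,\qquad\hat\xi=\xi/\tau,\qquad\nu=\tau^{-2},\qquad v=\langle a,\hat\xi\rangle+\nu/2.\tag{10}$$

By (9) the eigenvalues of $\hat Z\hat S$ lie in $[3\nu/4,5\nu/4]$.

### 3.1 Computing the Search Direction

An inexact Newton direction for (6), with residual $e$, satisfies

$$(\mathcal Q+\mathcal H(u))\Delta u=-\mathcal K(u)+e.\tag{11}$$

For problem (1), with $W=Z^{-1}$ and right-hand sides $D_i$, this is

$$\begin{aligned}W\Delta ZW+\omega\Delta Z+\mathcal A(\Delta x)+M_0\Delta\tau&=D_1,\\ \rho\Delta x-\mathcal A^*(\Delta Z)+c\Delta\tau&=D_2,\\ (\rho+\nu)\Delta\tau-c^T\Delta x-\langle M_0,\Delta Z\rangle&=D_3.\end{aligned}$$

For (2), $\rho$ and $\omega$ change places in the first two rows. These are the usual augmented equations with a diagonal regularization and one extra row and column. Any iterative solver may be used, and a residual is allowed in every row.

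**Lemma 3.2:** *The operator $\mathcal J=\mathcal Q+\mathcal H(u)$ is invertible, and $\|\mathcal J^{-1}f\|_u\le\|f\|_u^*\le\|f\|_{\mathcal D^{-1}}$.*

*Proof* Use $\langle h,\mathcal Jh\rangle=\|h\|_u^2$ and $\mathcal H(u)\succeq\mathcal D$. $\square$

## 4 Algorithm

The weight $\omega$ is reduced at a fixed rate. The weight $\rho$ is reduced more slowly if $\nu/\rho$ becomes large, since this ratio controls the size of $\hat\xi$. The operator with weights $\rho_j,\omega_j$ is denoted $\mathcal D_j$.

**Algorithm 1** Inexact regularized method

1. Choose $\rho_0>0$ with $\rho_0\ge50\|\mathcal Q(0,I,1)\|$, tolerances $\eta_j\in[0,1/100]$, and a bounded nondecreasing function $k:[0,\infty)\to\{1,2,\dots\}$.
2. Set $\alpha=1/(50\sqrt n)$, $\omega_0=\rho_0$ and $u_0=(0,I,1)/\sqrt{\rho_0}$.
3. **for** $j=0,1,\dots$ **do**
4. &emsp;$r_j\leftarrow\max_{i\le j}\sqrt{\nu_i/(4n\rho_i)}$
5. &emsp;$\omega_{j+1}\leftarrow(1-\alpha)\omega_j$ and $\rho_{j+1}\leftarrow(1-\alpha)^{1/k(r_j)}\rho_j$
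6. &emsp;Solve (11) at $u_j$, with weights $\mathcal D_{j+1}$, until $\|e_j\|_{\mathcal D_{j+1}^{-1}}\le\eta_j$.
7. &emsp;$u_{j+1}\leftarrow u_j+\Delta u_j$
8. **end for**

Let $\bar k=\max k$. The analysis needs $\bar k\ge2^{d+1}-1$, and $\bar k\ge2^{d+1}$ for infeasible problems. The value of $d$ need not be known. For example,

$$k(r)=\min\{2^{n+1},\lfloor\log_2\log_2(4+r)\rfloor\}$$

is admissible for every problem, and so is any more slowly growing function with the same maximum. Step 5 gives

$$\omega_j\le\rho_j,\qquad\rho_{j+1}\le(1-\alpha)^{1/\bar k}\rho_j,\qquad\omega_j/\omega_0\ge(\rho_j/\rho_0)^{\bar k}.\tag{12}$$

When $\rho_j$, $\omega_j$ and $\nu_j$ are of the same order, Step 6 allows a residual $e_j/\tau_j$ of order $\eta_j\nu_j$ in the original variables. When $\omega_j$ is much smaller than $\rho_j$, the row containing the constraint of (4) has to be solved more accurately.

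## 5 Examples

Three examples show why the method is modified and why the conditions in Theorem A.5 are needed.

### No limit point

Take $\mathcal A(x)=\operatorname{diag}(x,-x)$, $M_0=0$ and $c=0$. The operator has full rank, and the origin is a KKT point. Start the algorithm of Harju Johansson and Hansson (2010) at $x=0$, $S=I$, $Z=zI$, with $z$ so large that this point is in their neighborhood. For centering parameter $\sigma$, use in every iteration

$$\Delta x=0,\qquad\Delta S=-(1+\varepsilon)S,\qquad\Delta Z=(\sigma+\varepsilon)Z.$$

The only residual in their Newton equations is $\varepsilon S$. Its norm is $\sqrt2\,\varepsilon/z$ times the duality measure, which is within their tolerance for small $\varepsilon>0$ as long as $z$ does not decrease.

The unit step leaves the cone. Let $t$ be their backtracking factor and take $t(1+\varepsilon)<1$. The step of length $t$ stays in their neighborhood and multiplies the duality measure by at most $1-t(1-\sigma)$, so it is accepted. It multiplies $z$ by more than $1+t\sigma$. Hence there is no limit point. This kind of multiplier growth is discussed in Haeser et al. (2021).

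### The bound on the exponent is sharp

The next problem is adapted from Sturm (2000). For $d\ge1$, minimize $-x_1$ over $(x_0,\dots,x_d)$ subject to

$$\mathcal A(x)=\bigoplus_{i=1}^d\begin{pmatrix}x_0&x_i\\x_i&x_{i+1}\end{pmatrix}\succeq0,\qquad x_{d+1}:=0.$$

Feasibility forces $x_1=\dots=x_d=0$, so $x=0$ is optimal. Removing the second rows of blocks $d,d-1,\dots,1$ in turn gives a chain of faces as in Section 2. The singularity degree is therefore at most $d$.

Suppose that $\bar k\le2^{d+1}-2$, and consider an iterate with $\varepsilon=\sqrt{\rho\omega}\le1$. Let $x'_0=1$ and $x_i'=\varepsilon^{2^{i-1-d}}$. The matrix $\mathcal A(x')$ becomes semidefinite when $\varepsilon$ is added to its last diagonal entry. Multiplying the $x$-component of (8) by $x'$ and using (9) gives

$$\tau\varepsilon^{2^{-d}}=\rho\, y_x^Tx'-\langle Z,\mathcal A(x')\rangle\le\beta(\sqrt{d+1}+1)\sqrt\rho .$$

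By (12) and $\bar k+1<2^{d+1}$, it follows that $\tau\sqrt\rho\to0$.

The $x_0$-component of (8) gives $Z_{11}\le\beta\sqrt\rho$. By (9), $S_{11}\ge\frac34(Z^{-1})_{11}\ge3/(4Z_{11})$. The $Z$-component of (8) then yields

$$x_0\sqrt\rho\ge3/(4\beta)-\beta\sqrt{\rho\omega}.$$

Thus $x_0/\tau\to\infty$, even with exact directions.

### The tolerance must vanish

Take problem (1) with $m=N=1$, $\mathcal A=0$, $c=0$ and $M_0=1$. The $x$-row of (11) decouples, and the solver may return $x_{j+1}=\pm\eta_j/\sqrt{\rho_{j+1}}$. By (9), $|\hat x_{j+1}|\ge\eta_j/\beta$, and the signs are arbitrary. Convergence for all admissible directions therefore requires $\eta_j\to0$.

## 6 Conclusions

For a regularized short-step method, a statement about possible limit points has been strengthened to convergence of the whole sequence. With a vanishing tolerance and a sufficiently large $\bar k$, this holds for every SDP that has an optimal solution. The constants in the R-linear estimates depend on the data, so no polynomial-time claim is made for problems without KKT points. All operations other than the linear solves are assumed exact, and the method has not been evaluated numerically.

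## Appendix A: Convergence Proof

The proof has two parts. An error bound shows that $\nu_j/\rho_j$ is bounded exactly when (4) has an optimal solution. The iteration is then written in local coordinates around the central points, where it is a contraction whose fixed point has a limit.

### A.1 Convergence of the Inexact Interior-Point Method

Four lemmas are needed.

**Lemma A.1:** *Algorithm 1 is well defined, and $u_j\in\Omega(\mathcal D_j)$ for all $j$.*

*Proof* See Section A.2. $\square$

**Lemma A.2:** *Let $u\in\Omega(\mathcal D)$. Then*

$$\|(\hat\xi,1)\|\le\beta\sqrt{\nu/\rho},\qquad\operatorname{dist}(\mathcal G\hat\xi+b,\mathcal C_2^*)\le\beta\sqrt{\nu\omega}.\tag{A1}$$

*If $\xi'\in\mathcal C_1$ and $s'=\mathcal G\xi'+b+e'\in\mathcal C_2^*$, then $\Gamma=(\langle s_\xi,\xi'\rangle+\langle\zeta,s'\rangle)/\tau$ is nonnegative and*

$$\langle a,\hat\xi\rangle+\tfrac34\nu+\Gamma\le\langle a,\xi'\rangle+\beta\sqrt\nu\Big(\sqrt\rho\,\|(\xi',1)\|+\frac{\|e'\|}{\sqrt\omega}\Big).\tag{A2}$$

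*With $\chi=(\rho\omega)^\gamma/\rho$ and a constant $C$ that depends only on the data,*

$$\langle a,\hat\xi\rangle\ge p-C\sqrt{\nu\chi}\quad\text{if }p\text{ is finite},\qquad\tau\le C\sqrt\chi\quad\text{if (4) is infeasible}.\tag{A3}$$

*Proof* The bounds (A1) follow from (9) and the $\zeta$-component of (8), since $s_\zeta\in\mathcal C_2^*$. We have $\Gamma\ge0$ because $s_\xi\in\mathcal C_1^*$ and $\zeta\in\mathcal C_2$.

The inner product of (8) with $u'=(\xi',0,1)$ gives

$$\langle a,\xi\rangle+\kappa+\tau\Gamma=\tau\langle a,\xi'\rangle+\langle\mathcal Dy,u'\rangle+\langle\zeta,e'\rangle.$$

Dividing by $\tau$ and using (9) proves (A2).

For (A3) we use the error bound of Sturm (2000), see also Drusvyatskiy and Wolkowicz (2017). For each bounded subset of $\mathbb S^n$ there is a constant $C'$ such that, on this subset,

$$\operatorname{dist}(Y,\mathcal L\cap\mathbb S^n_+)\le C'\big(\operatorname{dist}(Y,\mathcal L)+\operatorname{dist}(Y,\mathbb S^n_+)\big)^\gamma.$$

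Define the cone

$$\mathcal T=\{(\xi,\tau)\mid\xi\in\mathcal C_1,\ \tau\ge0,\ \mathcal G\xi+\tau b\in\mathcal C_2^*\}.$$

By (A1), the point $(\xi,\tau)\sqrt\rho/\beta$ has norm at most one. It satisfies the first two conditions in $\mathcal T$ and violates the third by at most $\sqrt{\rho\omega}$. Apply the error bound to its image $Y$ under the map $(x,\tau)\mapsto(\mathcal A(x)+\tau M_0)\oplus\tau$ for (1), or $(Z,\tau)\mapsto Z\oplus\tau$ for (2).

For (1), $Y\in\mathcal L$ and $\operatorname{dist}(Y,\mathbb S^n_+)\le\sqrt{\rho\omega}$, and the correction to $Y$ is lifted back by the pseudoinverse of the map. For (2), $Y\succeq0$ and $\operatorname{dist}(Y,\mathcal L)=O(\sqrt{\rho\omega})$. In both cases the scaled point is within $O((\rho\omega)^{\gamma/2})$ of $\mathcal T$. Hence $\operatorname{dist}((\xi,\tau),\mathcal T)=O(\sqrt\chi)$.

If $p$ is finite, then $\langle a,\xi\rangle\ge p\tau$ on $\mathcal T$. This includes $\tau=0$, since (4) would otherwise have an improving ray. If (4) is infeasible, then $\tau=0$ on $\mathcal T$. Both parts of (A3) follow. $\square$

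The next lemma is the main tool. It does not require the iterates to approach the central points in the local norm.

**Lemma A.3:** *Let $\sigma\in(0,1)$ and $\delta>0$. For $0<t\le t_0$ let $\bar u(t)$ be a point, $H_t$ a positive definite operator with norm $\|\cdot\|_t$, and $\mathcal B_t=\{u\mid\|u-\bar u(t)\|_t\le\delta\}$. Let $\mathcal N_t:\mathcal B_t\to\mathcal B_{\sigma t}$ satisfy*

$$\|\mathcal N_t(u)-\mathcal N_t(u')\|_{\sigma t}\le\tfrac12\|u-u'\|_t.$$

*Let $\Pi_t$ be linear maps for which the sets $\Pi_t(\mathcal B_t)$ are uniformly bounded. Assume that $\bar u(t)$, $H_t$, $\Pi_t$ and $(t,u)\mapsto\mathcal N_t(u)$ are semialgebraic, and put $t_j=\sigma^jt_0$. Then there are $\pi^*$, $C$ and $q\in(0,1)$ such that every sequence $u_j\in\mathcal B_{t_j}$ satisfies*

$$\|\Pi_{t_j}u_j-\pi^*\|\le C\Big(q^j+\sum_{i<j}2^{i-j}\varepsilon_i\Big),\qquad\varepsilon_i=\|u_{i+1}-\mathcal N_{t_i}(u_i)\|_{t_{i+1}}.$$

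*The point $\pi^*$ does not depend on $t_0$.*

*Proof* Use the coordinates $w=H_t^{1/2}(u-\bar u(t))$ on $\mathcal B_t$. The map

$$T_t(w)=H_{\sigma t}^{1/2}\big(\mathcal N_t(\bar u(t)+H_t^{-1/2}w)-\bar u(\sigma t)\big)$$

sends the ball $\|w\|\le\delta$ into itself with Lipschitz constant $1/2$. It has a unique fixed point $w(t)$.

The functions $w(t)$, $\Pi_t\bar u(t)$ and $\Pi_tH_t^{-1/2}$ are bounded, and they are semialgebraic by the Tarski-Seidenberg theorem. A bounded semialgebraic function on $(0,t_0]$ has a limit as $t\to0$ and differs from it by $O(t^\theta)$ for some $\theta>0$. This follows from its Puiseux expansion, see Basu et al. (2006). Call the three limits $w^*$, $\pi_0$ and $L$, and take a common $\theta$.

The coordinates $w_j$ of $u_j$ satisfy $\|w_{j+1}-w(t_j)\|\le\frac12\|w_j-w(t_j)\|+\varepsilon_j$. Therefore

$$\|w_{j+1}-w^*\|\le\tfrac12\|w_j-w^*\|+\varepsilon_j+O(t_j^\theta).$$

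Moreover, $\Pi_{t_j}u_j=\pi_0+Lw_j+O(t_j^\theta)$. Iterating the inequality proves the claim with $\pi^*=\pi_0+Lw^*$ and any $q\in(\max\{1/2,\sigma^\theta\},1)$. $\square$

**Lemma A.4:** *Fix an integer $K\ge1$ and a number $c_0>0$. Let $\mathcal D(t)$ have weights $\rho=t$ and $\omega=c_0t^K$, and put $\sigma=(1-\alpha)^{1/K}$. Then (6) has a unique solution $\bar u(t)$. Let $H_t=\mathcal D(t)+\nabla^2F(\bar u(t))$ and $\delta=1/15$, and let $\mathcal N_t$ be the exact Newton step with weights $\mathcal D(\sigma t)$.*

*These objects satisfy the assumptions made on them in Lemma A.3, and $\Omega(\mathcal D(t))\subseteq\mathcal B_t$. A step from $u\in\mathcal B_t$ with residual $e$ differs from $\mathcal N_t(u)$ by at most $\frac76\|e\|_{\mathcal D(\sigma t)^{-1}}$ in the norm $\|\cdot\|_{\sigma t}$.*

*Proof* See Section A.2. $\square$

The main result can now be stated.

**Theorem A.5:** *Apply Algorithm 1 to (1) or (2), with arbitrary data and $\bar k\ge2^{d+1}-1$. The following holds for all search directions accepted in Step 6.*

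*(i) Suppose that (4) has an optimal solution. Then $\{\hat\xi_j\}$ is bounded, and all its limit points are optimal solutions of maximal rank. Both $|\langle a,\hat\xi_j\rangle-p|$ and $\operatorname{dist}(\mathcal G\hat\xi_j+b,\mathcal C_2^*)$ are $O(\rho_j)$, and so tend to zero R-linearly.*

*(ii) If in addition $\eta_j\to0$, then $\hat\xi_j$ converges to one such solution $\xi^*$. There are $C$ and $q\in(0,1)$ with*

$$\|\hat\xi_j-\xi^*\|\le C\Big(q^j+\sum_{i<j}2^{i-j}\eta_i\Big).\tag{A4}$$

*If $k$ is constant, $\xi^*$ does not depend on the residuals.*

*(iii) If (4) is feasible but has no optimal solution, then $\|\hat\xi_j\|\to\infty$ and $v_j\to p\in[-\infty,\infty)$. If (4) is infeasible and $\bar k\ge2^{d+1}$, then $v_j\to+\infty$.*

**Remark A1:** The tolerances need not be summable. If they decrease geometrically, (A4) is an R-linear rate. The constants may depend on the data and on the run. Nothing is assumed about the problem dual to (4), which may be infeasible or have a different optimal value. By Section 5, the bound $2^{d+1}-1$ cannot be lowered and the condition $\eta_j\to0$ cannot be removed.

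*Proof* The sequence $r_j$ is nondecreasing. Hence $k(r_j)$ equals a constant $K$ from some index $j_0$ on, and $\omega_j=c_0\rho_j^K$ for $j\ge j_0$ and some $c_0>0$. By Lemma A.1, Lemma A.2 applies to every iterate. There are two cases.

*Case 1: $r_j$ is bounded.* Then $\nu_j=O(\rho_j)$, and (A1) gives $\rho_j\le\beta^2\nu_j$. By (A1) and (12), $\hat\xi_j$ is bounded and violates the constraint by $O(\rho_j)$. Its limit points are thus feasible. Applying (A2) to an arbitrary feasible $\xi'$, with $e'=0$, shows that they are optimal. In particular (4) has an optimal solution, and $\langle a,\hat\xi_j\rangle\to p$.

For each optimal $\xi'$, (A2) gives

$$\langle a,\hat\xi_j\rangle+\Gamma_j\le p+O(\rho_j).\tag{A5}$$

For a lower bound, apply (A2) at iterate $i+1$ with $\xi'=\hat\xi_i$. By (A1),

$$\langle a,\hat\xi_{i+1}\rangle\le\langle a,\hat\xi_i\rangle+3\beta^2\sqrt{\nu_i\nu_{i+1}}.$$

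Summing over $i\ge j$ and using (12) gives $p\le\langle a,\hat\xi_j\rangle+O(\rho_j)$. Together with (A5), this proves the estimate of the objective and shows that $\Gamma_j=O(\nu_j)$.

For problem (1), let $S'$ be the slack of the optimal solution $\xi'$. By (9),

$$\Gamma_j=\langle\hat Z_j,S'\rangle\ge\tfrac34\nu_j\langle\hat S_j^{-1},S'\rangle.$$

Hence $S'\preceq C\hat S_j$ for all $j$ and some $C$. By (8), $\hat S_j-\mathcal A(\hat x_j)-M_0\to0$. Every limit point therefore has rank at least that of $S'$. For (2) the same argument applies to $\Gamma_j=\langle\hat S_j,Z'\rangle\ge\frac34\nu_j\langle\hat Z_j^{-1},Z'\rangle$. This proves the conclusions of (i).

Now let $\eta_j\to0$. Apply Lemmas A.3 and A.4 from index $j_0$ on, with $t=\rho$ and $\Pi_tu=\sqrt t\,(\xi,\tau)$. This is allowed since $\|\Pi_tu\|\le\|u\|_{\mathcal D(t)}\le\beta+\delta$ on $\mathcal B_t$. It follows that $\sqrt{\rho_j}\,(\xi_j,\tau_j)$ converges, with an error bound of the form (A4).

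The last component equals $\sqrt{\rho_j/\nu_j}$, which is bounded away from zero. Dividing by it proves (A4). If $k$ is constant, then $K$ and $c_0$ do not depend on the residuals, and neither does the limit. This proves the conclusions of (ii).

*Case 2: $r_j\to\infty$.* Then $K=\bar k$, and

$$\chi_j=O\big(\rho_j^{(\bar k+1)\gamma-1}\big)=O(\rho_j).$$

If (4) had an optimal solution $\xi'$, then (A2) and (A3) would give

$$\tfrac34\sqrt{\nu_j}\le C\sqrt{\chi_j}+\beta\sqrt{\rho_j}\,\|(\xi',1)\|=O(\sqrt{\rho_j}),$$

contradicting $r_j\to\infty$. Thus Case 1 occurs exactly when (4) has an optimal solution, and (i) and (ii) are proved. It remains to prove (iii) in Case 2.

Let $\xi'$ be feasible. From (A2) and the inequality between the arithmetic and geometric means,

$$v_j\le\langle a,\xi'\rangle+\beta^2\rho_j\|(\xi',1)\|^2.$$

Hence $\limsup v_j\le p$. If $p$ is finite, (A3) gives $v_j\ge p-C^2\chi_j/2$. So $v_j\to p$ whenever (4) is feasible.

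Suppose that (4) is feasible and that a subsequence of $\hat\xi_j$ converges. By (A2), $\nu_j$ is bounded along it, so the limit is feasible by (A1). Since $\langle a,\hat\xi_j\rangle\le v_j$, the limit is optimal, which is impossible. Thus $\|\hat\xi_j\|\to\infty$.

Finally, let (4) be infeasible and $\bar k\ge2^{d+1}$. Then $\chi_j=o(\rho_j)$, and (A3) gives $\nu_j\rho_j\to\infty$. By (A1),

$$v_j\ge\nu_j\Big(\frac12-\frac{\beta\|a\|}{\sqrt{\nu_j\rho_j}}\Big)\to+\infty.\qquad\square$$

When a KKT point exists there is an explicit bound, and no condition on $\bar k$ is needed.

**Theorem A.6:** *Let $(x^*,S^*,Z^*)\in\mathcal S$ and $R=\|(x^*,Z^*,1)\|$. Then $\|\mathcal A(\hat x_j)+M_0-\hat S_j\|$, $\|\mathcal A^*(\hat Z_j)-c\|$ and $\langle\hat Z_j,\hat S_j\rangle/N$ are at most $\epsilon$ whenever*

$$j\ge50\,k(R)\sqrt n\,\log(5nR^2\rho_0/\epsilon).$$

*If $k(R)=1$, for instance if $k\equiv1$, and $\eta_j\to0$, then $(\hat x_j,\hat S_j,\hat Z_j)$ converges to a point of $\mathcal S$.*

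*Proof* For $u^*=(x^*,Z^*,1)$ we have $\mathcal Qu^*=(0,S^*,0)$. By (8), (9) and (12), every iterate satisfies

$$\tfrac34\sqrt\nu\le\kappa\le\langle s,u^*\rangle=-\langle Z,S^*\rangle+\langle\mathcal Dy,u^*\rangle\le\beta R\sqrt\rho.$$

Hence $\nu_j\le4nR^2\rho_j$ and $r_j\le R$, so $\rho_j\le\rho_0\exp(-\alpha j/k(R))$. By (8), both residuals are at most $\beta\sqrt{\rho_j\nu_j}\le3nR\rho_j$. Also $\langle\hat Z_j,\hat S_j\rangle/N\le\frac54\nu_j\le5nR^2\rho_j$. This gives the iteration bound.

If $k(R)=1$, then $\omega_j=\rho_j$ for all $j$. The argument for Theorem A.5(ii) then applies with $\Pi_tu=\sqrt t\,u$ and shows that $(\hat x_j,\hat Z_j)$ converges. The bounds above show that $\hat S_j$ converges and that the limit is in $\mathcal S$. $\square$

### A.2 Proofs of Lemmas A.1 and A.4

Some estimates for the barrier are collected first. Let $E=E(u,h)$ with $\|E\|<1$. Then $\mathcal K(u+h)=\mathcal K(u)+\mathcal Jh+\mathcal R$, where $\mathcal R$ has zero $x$-component and $(Z,\tau)$-component $-X^{-1/2}E^2(I+E)^{-1}X^{-1/2}$. Consequently

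$$\|\mathcal R\|_{u+h}^*\le\|E\|^2,\qquad\|\mathcal R\|_u^*\le\frac{\|E\|^2}{1-\|E\|}.\tag{A6}$$

The matrix $X^{1/2}(I+E)X^{1/2}$ dominates $(1-\|E\|)X$. Thus, for all $g$,

$$\|g\|_{u+h}\le\|g\|_u/(1-\|E\|).\tag{A7}$$

Let $(1-\alpha)\mathcal D\preceq\mathcal D_+\preceq\mathcal D$, and mark quantities formed with $\mathcal D_+$ by a plus. We have $\mathcal K_+(u)=\mathcal K(u)-(\mathcal D-\mathcal D_+)u$ and $\mathcal H_+\succeq(1-\alpha)\mathcal H$. Since $\alpha\beta<0.03$ and $(1-\alpha)^{-1/2}<1.01$, (9) gives

$$\|\mathcal K_+(u)\|_{u,+}^*\le1.01\big(\|\mathcal K(u)\|_u^*+0.03\big),\qquad u\in\Omega(\mathcal D).\tag{A8}$$

*Proof of Lemma A.1* At the start $\mathcal D_0u_0=-\nabla F(u_0)$. Hence $\|\mathcal K(u_0)\|_{u_0}^*\le\|\mathcal Q(0,I,1)\|/\rho_0\le1/50$.

Let $u_j\in\Omega(\mathcal D_j)$ and $\mathcal D_+=\mathcal D_{j+1}$. By (A8) and Lemma 3.2, $\|\Delta u_j\|_{u_j,+}\le0.051+\eta_j\le0.061$. Thus $X_{j+1}\succ0$. Since $\mathcal K_+(u_{j+1})=e_j+\mathcal R$, (A6) gives

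$$\|\mathcal K_+(u_{j+1})\|^*_{u_{j+1},+}\le0.01+0.061^2<1/50.\qquad\square$$

*Proof of Lemma A.4* The operator $\mathcal K$ is the sum of a strongly monotone linear map and the subdifferential of a closed proper convex function. Such an operator is maximal monotone and has exactly one zero, see Bauschke and Combettes (2017). The equations defining $\bar u(t)$, $H_t$ and $\mathcal N_t$ are rational, and $X\succ0$ is a semialgebraic condition. Hence these maps are semialgebraic.

For fixed weights, let $\bar u$ be the zero, $h=\bar u-u$ and $E=E(u,h)$. Then

$$-\langle\mathcal K(u),h\rangle=\|h\|_{\mathcal D}^2+\operatorname{Tr}\big(E^2(I+E)^{-1}\big)\ge\frac{\|h\|_u^2}{1+\|h\|_u}.$$

Therefore, if $\lambda=\|\mathcal K(u)\|_u^*<1$,

$$\|\bar u-u\|_u\le\lambda/(1-\lambda).\tag{A9}$$

By (A9) and (A7), every $u\in\Omega(\mathcal D(t))$ satisfies $\|u-\bar u(t)\|_t\le1/48$, and so lies in $\mathcal B_t$.

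Now take $\mathcal D=\mathcal D(t)$ and $\mathcal D_+=\mathcal D(\sigma t)$. At $u=\bar u(t)$, (A8) gives $\lambda\le0.031$ for the new weights. By (A9), $\|\bar u(\sigma t)-\bar u(t)\|_t\le1.01\cdot0.032<\delta$. Hence $\bar u(\sigma t)\in\mathcal B_t$.

Let $u\in\mathcal B_t$ and $g=\bar u(\sigma t)-u$. By (A7), $\|\cdot\|_{u,+}\le\frac{15}{14}\|\cdot\|_t$, so $\|g\|_{u,+}\le1/7$. A second use of (A7) gives

$$\|\cdot\|_{\sigma t}\le\tfrac76\|\cdot\|_{u,+}.\tag{A10}$$

Together with Lemma 3.2, this proves the statement about inexact steps.

Since $\mathcal K_+(u+g)=0$, the exact direction is $\Delta=g+\mathcal J_+^{-1}\mathcal R$. By (A6), $\|\Delta\|_{u,+}\le\frac17+\frac1{42}=\frac16$. Differentiating $\mathcal J_+(u)\Delta(u)=-\mathcal K_+(u)$ in a direction $h$ gives

$$\mathcal N_t'(u)h=-\mathcal J_+^{-1}\nabla^3F(u)[h,\Delta].$$

With $E_1=E(u,h)$ and $E_2=E(u,\Delta)$, the third derivative equals $-X^{-1/2}(E_1E_2+E_2E_1)X^{-1/2}$. Its dual norm is at most $2\|E_1\|\|E_2\|$. Lemma 3.2 and (A10) now give

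$$\|\mathcal N_t'(u)h\|_{\sigma t}\le\tfrac76\cdot2\cdot\tfrac16\cdot\tfrac{15}{14}\|h\|_t=\tfrac5{12}\|h\|_t.$$

The ball $\mathcal B_t$ is convex, so the Lipschitz constant is at most $1/2$. Finally, $\mathcal N_t$ fixes $\bar u(\sigma t)\in\mathcal B_t$, and $\mathcal B_t$ has diameter $2\delta$. Hence $\mathcal N_t(\mathcal B_t)\subseteq\mathcal B_{\sigma t}$. $\square$

### A.3 Convergence of the Short-Step Nesterov-Todd Method

Lemma A.3 also applies without regularization. In this section $\mathcal A$ has full rank, and both (1) and (2) are strictly feasible. The central path $\bar u(t)=(Z(t),S(t))$, with $Z(t)S(t)=tI$, then exists, is unique, and is bounded on each interval $(0,t_0]$, see Wolkowicz et al. (2000). Define

$$\|(U,V)\|_t^2=\|Z(t)^{-1/2}UZ(t)^{-1/2}\|^2+\|S(t)^{-1/2}VS(t)^{-1/2}\|^2.$$

Let $t_j=\sigma^jt_0$, and let $W_j\succ0$ satisfy $W_jZ_jW_j=S_j$. A full inexact step along the direction of Nesterov and Todd (1998) is defined by

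$$\begin{gathered}\Delta S_j+W_j\Delta Z_jW_j=t_{j+1}Z_j^{-1}-S_j,\\ \|\mathcal A(x_{j+1})+M_0-S_{j+1}\|+\|\mathcal A^*(Z_{j+1})-c\|\le\eta_jt_j.\end{gathered}\tag{A11}$$

These are the Newton equations and the type of residual used by Harju Johansson and Hansson (2010), with a prescribed target $t_{j+1}$.

**Theorem A.7:** *There is an absolute constant $\delta>0$ and, for each problem as above and each $t_0>0$, a number $\bar\eta>0$ with the following property. Let $0<1-\sigma\le\delta/(3\sqrt N)$, $\|(Z_0,S_0)-\bar u(t_0)\|_{t_0}\le\delta$, $\eta_j\le\bar\eta$ and $\eta_j\to0$. Then the iterates of (A11) converge to a point of $\mathcal S$ that depends only on the data and on $\sigma$. The convergence is R-linear if $\eta_j$ decreases geometrically or the directions are exact.*

*Proof* Let $\mathcal N_t$ be the exact step with target $\sigma t$. It depends only on $(Z,S)$ and $t$. This map, the path and the norms are semialgebraic. We take $\delta\le1/8$ and verify the remaining assumptions of Lemma A.3. The constants in $O(\cdot)$ below are absolute.

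Put $P=Z(t)^{-1/2}Z(\sigma t)Z(t)^{-1/2}$. The scaled components of $\bar u(\sigma t)-\bar u(t)$ are $P-I$ and $\sigma P^{-1}-I$, and they are orthogonal by feasibility. Hence the semidefinite matrix $P+\sigma P^{-1}-2\sqrt\sigma I$ has trace $N(1-\sqrt\sigma)^2$, and

$$\|\bar u(\sigma t)-\bar u(t)\|_t=\|P+\sigma P^{-1}-2I\|\le N(1-\sqrt\sigma)^2+2\sqrt N(1-\sqrt\sigma)\le\delta.$$

It follows that $\|\cdot\|_{\sigma t}\le2\|\cdot\|_t$, and that $\mathcal B_t$ lies within distance $4\delta$ of $\bar u(\sigma t)$ in the norm $\|\cdot\|_{\sigma t}$.

Scale $Z$ and $S$ by congruence with $Z(\sigma t)^{-1/2}$ and $S(\sigma t)^{-1/2}$, respectively. The target becomes $(I,I)$, and $\|\cdot\|_{\sigma t}$ becomes the Frobenius norm. The exact step gives $(I+U,I+V)$, where $U$ and $V$ lie in fixed subspaces that are orthogonal complements, and

$$V+WUW=G:=(Z^{-1}-2I+Z)+\big(W(Z-I)W-(Z-I)\big),\qquad WZW=S.$$

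On $\mathcal B_t$, the matrices $Z$, $S$ and $W=Z^{-1/2}(Z^{1/2}SZ^{1/2})^{1/2}Z^{-1/2}$ equal $I+O(\delta)$ in the spectral norm. For any orthogonal $U',V'$, the matrices $W^{1/2}U'W^{1/2}$ and $W^{-1/2}V'W^{-1/2}$ are orthogonal too. Therefore

$$\|(U',V')\|=O(\|V'+WU'W\|).\tag{A12}$$

In particular the step is well defined, and $\|(U,V)\|=O(\|G\|)=O(\delta^2)$.

Differentiate along a unit direction $(\dot Z,\dot S)$. For small $\delta$, the identity $\dot WZW+WZ\dot W=\dot S-W\dot ZW$ gives $\|\dot W\|=O(1)$. The formula for $G$ then gives $\|\dot G\|=O(\delta)$. Since

$$\dot V+W\dot UW=\dot G-\dot WUW-WU\dot W,$$

(A12) yields $\|(\dot U,\dot V)\|=O(\delta)$. Fix $\delta$ so that this is at most $1/8$. Then $\mathcal N_t$ has Lipschitz constant at most $1/4$ from $\|\cdot\|_t$ to $\|\cdot\|_{\sigma t}$. It fixes $\bar u(\sigma t)\in\mathcal B_t$, so it maps $\mathcal B_t$ to within $\delta/2$ of that point.

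It remains to treat the residuals. Subtract from $Z_{j+1}$ and $S_{j+1}$ the corrections of least norm that restore the linear constraints. These corrections are bounded by a data-dependent multiple of $\eta_jt_j$. The path is bounded, $Z(t)^{-1}=S(t)/t$ and $S(t)^{-1}=Z(t)/t$. Their $\|\cdot\|_{t_{j+1}}$-norm is therefore at most $C\eta_j$, where $C$ depends on the data and on $t_0$.

The corrected point differs from the exact step by an orthogonal pair $(U',V')$. Both steps satisfy the first line of (A11), so in scaled variables $\|V'+WU'W\|=O(C\eta_j)$. By (A12), the error $\varepsilon_j$ in Lemma A.3 is at most $C'\eta_j$ for some $C'$ depending on the data and on $t_0$. With $\bar\eta=\delta/(2C')$, induction gives $(Z_j,S_j)\in\mathcal B_{t_j}$ for all $j$.

The sets $\mathcal B_t$ are uniformly bounded, so Lemma A.3 applies with $\Pi_t$ equal to the identity. Hence $(Z_j,S_j)$ converges at the stated rate, to a limit determined by the data and $\sigma$. By full rank and (A11), so does $x_j$. The residuals tend to zero and $\langle Z_j,S_j\rangle\le(1+\delta)^2Nt_j$, so the limit belongs to $\mathcal S$. $\square$
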